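# Memory Lower Bounds for Meta-optimization via Graph Pebbling

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-optimization learns an optimizer whose update is a linear function of the last $H$ gradients, and it pays for this with a buffer of $H$ vectors in $\mathbb R^d$. We show that in the worst case this buffer cannot be compressed away or traded for recomputation. For every large $H$, we construct smooth convex objectives on which one fixed optimizer of this form, run with exact gradients, converges linearly using $Hd$ bits. On the same objectives, any algorithm with $cHd$ bits and $T$ local oracle queries has error at least $1/(\mathrm{poly}(H)T^2)$ with probability $0.9$. Here $c>0$ is an absolute constant, and the dimension is at least a fixed polynomial in $T$ and $\log H$. We prove analogous bounds for nonconvex objectives.

## 1. Introduction

Meta-optimization (Chen & Hazan, 2023) asks a learner to solve a sequence of optimization problems almost as well as the best optimizer in a benchmark class. (Anonymous, n.d.) bring this framework to nonconvex problems and deep learning. Their implementation learns a *gradient filter*: a vector of $H$ scalar weights applied to the last $H$ gradients. They identify the resulting buffer as an obstacle to scaling, and suggest exploiting its structure.

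There are reasons to hope that far less memory would do. On convex quadratics, conjugate gradients in exact arithmetic is at least as good as every filter, and it keeps a constant number of vectors. On general smooth functions, the optimal worst-case rates are also attained with a constant number of vectors. Moreover, a learner need not reproduce the iterates of the benchmark. It may use nonlinear updates, sketch its history, or recompute old gradients.

We show that none of this suffices in general, even if the learner is told the filter in advance. Our results concern exact local oracles in high dimension.

1. **The threshold is $\Theta(Hd)$ bits.** There are smooth convex problems on which a filter with two nonzero weights converges linearly with $Hd$ bits. Every learner with a small constant fraction of this memory is held to the rate $1/T^2$, up to a polynomial factor in $H$.
2. **Short runs are already hard.** The first filter operates on a time scale of $H^2$ steps. With $O(\log H)$ nonzero weights, the time scale drops to $\tilde O(H)$ and the memory bound is $\tilde\Omega(Hd)$.
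3. **More episodes do not help.** On independent nonconvex problems, the squared gradient norm of a small-memory learner stays above $1/(\mathrm{poly}(H)T)$ for any number of episodes. On a bounded nonconvex loss, the learner stays away from the minimum for exponentially many queries, even if the same problem is repeated.

The filters have nonnegative weights, and they attain the usual guarantee of gradient descent on every smooth function.

### 1.1. Related work

**Memory-constrained optimization** (Woodworth & Srebro, 2019) asked how memory affects oracle complexity. For nonsmooth Lipschitz convex functions, (Marsden et al., 2022) proved that optimal query complexity requires superlinear memory. The tradeoff was strengthened by (Blanchard et al., 2023; Chen & Peng, 2023) and by (Menart et al., 2026), who show that algorithms with $B$ bits need $\tilde\Omega(d^2/\sqrt B)$ queries. These are polynomial separations from cutting-plane methods. Larger separations are known for feasibility problems with a separation oracle (Blanchard, 2024; Yu & Blanchard, 2026).

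(Marsden et al., 2022) point out that their technique does not readily cover smooth functions, or oracles that reveal a neighborhood of the query. Our bounds cover both. They separate $\log(1/\varepsilon)$ from $\varepsilon^{-1/2}$ queries across a constant-factor change in memory, at every large level $H$, with query counts that do not grow with $d$. They concern specific distributions, as is natural in meta-optimization, and do not change the minimax tradeoffs above.

**Control for optimization** (Lessard et al., 2016) study first-order methods as linear systems in feedback with a gradient. (Vernimmen et al., 2026) study the fewest stored vectors with which a linear recurrence reproduces a given method. Our learner is arbitrary, and it only has to match the method's performance. Our construction uses delayed gradients to amplify small perturbations on a convex function. (Attia & Koren, 2021) exhibited a related instability for Nesterov's method.

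**Pebbling** Extracting a pebbling from an oracle transcript is a technique from cryptography (Dwork et al., 2005; Dziembowski et al., 2011). We use the graphs of (Cook, 1974; Paul et al., 1977) and the random routing idea of (Valiant & Brebner, 1981). The last stage of our objective adapts the hard functions of (Nemirovski, 1994; Guzmán & Nemirovski, 2015; Carmon et al., 2020). The new ingredient is an embedding of the pebble game in a single smooth convex function, such that a fixed convergent filter wins the game.

## 2. Preliminaries

**Meta-optimization** There are $N$ episodes, with objectives $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$, and the learner makes $T$ queries in each. We work in the deterministic, full-batch setting. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We normalize $\beta=1$ and write $f^*=\min f$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

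**The benchmark algorithm class** A filter with window $H$ starts at $x_0=0$ and updates
$$x_{t+1}=x_t-\sum_{h=0}^{H-1}\eta_h\,g_{t-h},\qquad g_t=\nabla f(x_t),$$
where $g_t=0$ for $t<0$. This is the class learned by Algorithm 6 of (Anonymous, n.d.). We evaluate each filter on its own trajectory.

**Learners with bounded memory** We use the model of (Woodworth & Srebro, 2019; Marsden et al., 2022) with a stronger oracle.

**Definition 1.** A *$B$-bit learner* has a state in $\{0,1\}^B$, initially independent of $f$. At each step it computes a query $x\in\mathbb R^d$ from its state and receives the germ of $f$ at $x$, that is, $f$ on an arbitrarily small neighborhood. It then computes a new state from the old state and the answer. Both maps are arbitrary and may depend on the step number and on a random seed independent of $f$.

The oracle thus supplies values, gradients, and Hessians where they exist. There is no limit on computation within a step. An output counts as a query.

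## 3. Algorithm and lower bounds

The filters that witness our bounds add a delayed echo to gradient descent.

> **Algorithm 1** Echo filter
>
> **Require:** delays $\mathcal D\subseteq\{1,\dots,H-1\}$, with $k=|\mathcal D|\ge1$ and $b=\frac1{2k}$.
>
> 1. Set $x_0=0$.
> 2. For $t=0,1,\dots$, compute $g_t=\nabla f(x_t)$ and update $x_{t+1}=x_t-g_t-b\sum_{D\in\mathcal D}g_{t-D}$.

On every 1-smooth function, Algorithm 1 satisfies
$$f(x_t)\le f(x_0)-\tfrac38\sum_{j<t}\|g_j\|^2, \tag{1}$$
as we verify in Appendix A. Our main result shows that it can do much better than this, in a way that no small-memory learner can imitate.

**Theorem 2.** *For every $H\ge C$ there are two echo filters with window $H$, with the following parameters.*

| Nonzero weights | Time scale $L$ | Memory threshold $B_0$ |
|---|---|---|
| $2$ | $H^2$ | $cHd$ |
| $O(\log H)$ | $H\log^2H$ | $cHd/\log^6H$ |

*Fix either filter and any $T\ge1$. In each case below there is a distribution over 1-smooth functions on $\mathbb R^d$ such that, for every learner with at most $B_0$ bits, with probability at least $0.9$ all of its first $T$ queries $x$ obey the stated bound.*

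*(a) **Convex.** If $d\ge CT^5\log^3H$, then $f$ is convex with a minimizer in the unit ball, and*
$$f(x)-f^*\ge\frac{c}{L^3T^2},\qquad \|\nabla f(x)\|^2\ge\frac{c}{L^3T^4}.$$

*(b) **Nonconvex.** If $d\ge CT^5\log^3H$, then $f(0)-f^*\le1$, and*
$$\|\nabla f(x)\|^2\ge\frac{c}{L^2T}.$$

*(c) **Bounded.** If $d\ge C\log(2T)\log^3H$, then $0\le f\le1$ everywhere, $f^*=0$, and*
$$f(x)\ge\frac c{L^2}.$$

*In all three cases, on every $f$ in the support, the filter satisfies*
$$f(x_t)-f^*\le\exp(-ct/L)\qquad\text{for all }t\ge CL,$$
*and a single $Hd$-bit learner produces its iterates exactly.*

The last assertion shows that the separation does not come from comparing real numbers with bits. It also shows that the first threshold is optimal up to a constant, and the second up to logarithms.

In case (a), for a distribution chosen according to $\varepsilon$, error $\varepsilon$ takes $O(L\log(1/\varepsilon))$ queries with $Hd$ bits and $\Omega(L^{-3/2}\varepsilon^{-1/2})$ queries with $B_0$ bits. The rates $1/T^2$ in (a) and $1/T$ in (b) are those of accelerated and plain gradient descent. The functions in (c) satisfy the boundedness and smoothness assumption of (Anonymous, n.d.).

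**Corollary 3.** *Let $T\ge CL$, and draw $f_1,\dots,f_N$ independently from the distribution of Theorem 2(b). For every $N$, the queries $x_{i,t}$ of any learner with at most $B_0$ bits satisfy*
$$\mathbb E\left[\frac1N\sum_{i=1}^N\min_{t\le T}\|\nabla f_i(x_{i,t})\|^2\right]\ge\frac c{L^2T}.$$
*For the filter, the same quantity is at most $2\exp(-cT/L)$. If instead one function from Theorem 2(c) is repeated in all episodes, and $d\ge C\log(2NT)\log^3H$, then with probability at least $0.9$ no query in any episode has loss below $c/L^2$.*

Take $T=L^2$, for example. Then no small-memory learner comes within a constant factor of the best filter's squared gradient norm, even with an additive term that vanishes as $N\to\infty$. This is consistent with Theorem 2 of (Anonymous, n.d.), whose bound contains a term that does not vanish with $N$.

**Proof overview** We hide a random sign vector, called a label, at each node of a directed acyclic graph. The gradient reveals a node's label only near a point that displays the labels of its parents. The last node reveals the minimizer of an otherwise hard function.

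Convexity forces the revealed signal to be small compared with the region where it is visible, so the signal must be amplified before it can serve as a key. We rotate it slowly with a sequence of convex quadratics. When the echoes of these gradients return, they add up coherently. One extra coordinate, acting as a clock, merges the whole sequence into one convex function.

The filter carries all pending labels in its buffer. Any other learner must effectively pebble the graph, at a cost proportional to the label length for each pebble. The construction is in Appendix B and the proofs are in Appendices C–E.

## 4. Conclusion

Competing with the filters of window $H$ requires memory of order $Hd$ in the worst case, already for smooth convex objectives with exact gradients. The buffer can be distributed across machines, but its total size cannot be made $o(Hd)$ without restricting the objectives or the filters. Our constants are large, so the result limits general guarantees and makes no prediction about windows such as $H=32$.

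## References

Anonymous. Meta-optimization for deep learning via nonstochastic control. Manuscript submitted to ICML, n.d.

Attia, A. and Koren, T. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

Blanchard, M. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

Blanchard, M., Zhang, J., and Jaillet, P. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. arXiv:2302.04963, 2023.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Chen, X. and Hazan, E. Online control for meta-optimization. In *NeurIPS*, 2023.

Chen, X. and Peng, B. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.

Cook, S. A. An observation on time-storage trade off. *Journal of Computer and System Sciences*, 9, 1974.

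Dwork, C., Naor, M., and Wee, H. Pebbling and proofs of work. In *CRYPTO*, 2005.

Dziembowski, S., Kazana, T., and Wichs, D. One-time computable self-erasing functions. In *TCC*, 2011.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. arXiv:2203.15260, 2022.

Menart, M., Nikolov, A., and Shamir, O. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

Paul, W. J., Tarjan, R. E., and Celoni, J. R. Space bounds for a game on graphs. *Mathematical Systems Theory*, 10, 1977.

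Valiant, L. G. and Brebner, G. J. Universal schemes for parallel communication. In *STOC*, 1981.

Vernimmen, P., Glineur, F., Goujaud, B., and Taylor, A. B. Limited-memory first-order methods: Identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611, 2026.

Woodworth, B. and Srebro, N. Open problem: The oracle complexity of convex optimization with limited memory. In *COLT*, 2019.

Yu, J. and Blanchard, M. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

## A. Additional preliminaries

**Proof of (1)** Let $a_t=b\sum_Dg_{t-D}$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac12\|g_t\|^2+\tfrac12\|a_t\|^2.$$
Since $\|a_t\|^2\le\frac1{4k}\sum_D\|g_{t-D}\|^2$, summing over $t$ proves (1).

**Curvature** A function $F$ has *curvature in $[\alpha_1,\alpha_2]$* if $F-\frac{\alpha_1}2\|\cdot\|^2$ and $\frac{\alpha_2}2\|\cdot\|^2-F$ are convex. Curvature in $[-1,1]$ is equivalent to 1-smoothness. When $\nabla F$ is locally Lipschitz, it suffices to bound the second derivative almost everywhere on each line.

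We use two building blocks. The bump $\chi(y)=(1-\|y\|^2)_+^2$ has $\chi(0)=1$, $\nabla\chi(0)=0$, $\|\nabla\chi\|\le2$, and curvature in $[-8,8]$.

Next, let $\psi(\rho)=\int_0^\rho\min\{a,(1000-a)_+\}\,da$. The function $\psi(\|y\|)$ is bounded and has curvature in $[-1,1]$. For an orthogonal projection $\Pi$, define
$$Q_\Pi(y)=\tfrac14\|y\|^2+\tfrac12\psi(\|\Pi y\|)-\tfrac12\psi(\|y-\Pi y\|).$$
Then $Q_\Pi$ has curvature in $[0,1]$, lies within an absolute constant of $\frac14\|y\|^2$, and equals $\frac12\|\Pi y\|^2$ for $\|y\|\le500$. In particular, $Q_0$ vanishes on this ball and is a nondecreasing function of $\|y\|$.

**Random signs** If $\xi$ is uniform on $\{\pm m^{-1/2}\}^m$, then for every fixed $a\in\mathbb R^m$,
$$\Pr\left[\|a-\xi\|\le\tfrac12\right]\le\exp(-m/8). \tag{2}$$
Indeed, the event allows at most $m/4$ sign disagreements, and Hoeffding's inequality applies.

**Pebbling** Let $G$ be a directed acyclic graph with a distinguished sink $o$, the target. A *pebbling* is a sequence of node sets $P_0=\emptyset,P_1,\dots$ whose last set contains $o$. Each step may remove any nodes and may add one node, all of whose parents lie in the previous set. The minimum of $\max_j|P_j|$ over pebblings is denoted $\mathrm{peb}(G)$.

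**Definition 4** (Schedule). Let $G$ have in-degrees and out-degrees at most 2. Let $\mathcal D\subseteq\{1,\dots,H-1\}$ have size $k$, and set $n=(320k)^2$. A *schedule of load $\ell$* is an injective map $t(\cdot)$ from nodes to nonnegative integers such that:

1. The elements of $\mathcal D\cup\{0\}$ are at least $4n$ apart.
2. Every edge $e=(u,v)$ satisfies $t(v)=t(u)+D_e+\nu_e+1$ for some $D_e\in\mathcal D$ and some integer $\nu_e\in[n,3n]$.
3. Every interval of $8n$ consecutive integers contains at most $\ell$ node times.

## B. Construction details

Fix a graph with a schedule, and set
$$r=25\ell k^2,\qquad m=\lfloor d/(4r)\rfloor,\qquad d'=d-1-2rm,\qquad \tau=\max_ut(u)+3H.$$
Write $x=(s,y)$, where $s\in\mathbb R$ is the clock. The vector $y$ consists of $r$ *registers*, each a copy of $\mathbb C^m\cong\mathbb R^{2m}$, and a *terminal block* $z\in\mathbb R^{d'}$.

Each node $u$ has an independent uniform *label* $\xi_u\in\{\pm m^{-1/2}\}^m$. Independently of the labels, Lemma 9 supplies a random *terminal function* $\Phi$ on $\mathbb R^{d'}$. It has curvature in $[-\alpha,1]$ for some $\alpha\in[0,1]$, lies within an absolute constant of $\frac14\|z\|^2$, and has a minimizer $z^*$ with $\|z^*\|\le1$.

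We first plan a trajectory, and then define functions that realize it. If $U_t$ denotes minus the sum of the $y$-gradients before time $t$, then Algorithm 1 has
$$\text{position } U_t+b\sum_{D\in\mathcal D}U_{t-D},\qquad\text{gradient } U_t-U_{t+1}. \tag{3}$$
It therefore suffices to plan $U$.

**The pulse of an edge** Fix $e=(u,v)$ and write $\nu=\nu_e$. Let $w=(1-\mathrm i/\sqrt\nu)^{-1}$, so that
$$1-w=-\mathrm iw/\sqrt\nu. \tag{4}$$
For $1\le j\le\nu+1$, define
$$p_j=w^{j-1},\qquad q_j=b\,w^{j-1}\left(1+\frac{\mathrm i(j-1)}{\sqrt\nu}\right).$$
Set $q_{\nu+2}=\frac12q_{\nu+1}-bp_{\nu+1}$, and let all other $p_j,q_j$ be zero. The *pulse* of $e$ is the complex sequence
$$U^e_t=p_{t-t(u)}+(q-bp)_{t-t(u)-D_e}.$$

The *windows* of $e$ are the intervals $t(u)+a+[0,4n)$ with offsets $a\in\{0\}\cup\mathcal D\cup(D_e+\mathcal D)$. The two windows with offsets $0$ and $D_e$ are *active*.

Apply (3) to the pulse. Its position vanishes outside the windows, and its gradient vanishes outside the active windows. By condition 1 of Definition 4, each active window is disjoint from the other windows of $e$. Hence the position at local time $j$ is $p_j$ in the first active window and $q_j$ in the second. The gradient is zero except in the following cases.

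| Active window | Local time $j$ | Position | Gradient |
|---|---|---|---|
| first | $0$ (*write*) | $0$ | $-1$ |
| first | $1,\dots,\nu$ | $p_j$ | $(1-w)p_j$ |
| first | $\nu+1$ | $p_j$ | $p_j$ |
| second | $1,\dots,\nu$ | $q_j$ | $(1-w)q_j$ |
| second | $\nu+1$ (*read*) | $q_j$ | $q_j/2$ |
| second | $\nu+2$ | $q_j$ | $q_j$ |

Only the fourth row needs a computation. By (4),
$$(q-bp)_j-(q-bp)_{j+1}=\frac{\mathrm ib\,w^{j-1}}{\sqrt\nu}\big((j-1)(1-w)-w\big)=(1-w)q_j.$$

The write occurs at time $t(u)$ and the read at time $t(v)$. Let $A_e=q_{\nu+1}$ be the position at the read. Since $b\sqrt n=160$,
$$|A_e|=b(1+1/\nu)^{-\nu/2}\sqrt{1+\nu}\ge80,\qquad |U^e_t|\le b\sqrt\nu\le280. \tag{5}$$
Thus a write of size 1 is amplified to size at least 80.

At all times other than the write and the read, the position $X$ and gradient $g$ satisfy $g\in\{0,X,(1-w)X\}$. By (4), $g$ is orthogonal to $X-g$ in $\mathbb C\cong\mathbb R^2$. So *$g$ is the orthogonal projection of $X$ onto $\mathbb Rg$*.

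**Assigning registers** Two edges *conflict* if an active window of one meets any window of the other. For a fixed edge, a conflict can arise from at most
$$2(1+k+k^2)+(2k+1)(k+1)\le12k^2$$
pairs of offsets. Each pair confines the tail time of the other edge to an interval of fewer than $8n$ integers, which leaves at most $2\ell$ edges. Every edge thus has fewer than $r$ conflicts. Greedy coloring assigns registers to edges so that conflicting edges get different registers.

Edges incident to a common node $u$ get different registers, because each has an active window containing $t(u)$.

**The plan** In each register, let $U_t=\sum_eU^e_t\,\xi_{\mathrm{tail}(e)}$, summed over the edges assigned to it. In the terminal block, let $U_t=0$ for $t\le t(o)$ and $U_t=\frac23z^*$ afterwards.

**The functions $F_t$** For $t<\tau$, the function $F_t(y)$ is a sum of functions on disjoint groups of blocks.

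If $t=t(u)$, group together the registers of the edges incident to $u$, and the terminal block if $u=o$. Let $y^u$ be the part of $y$ in this group. Define two vectors in the group:

- The *key* $\bar y^u$ equals $A_e\xi_{\mathrm{tail}(e)}$ in the register of each incoming edge $e$, and is zero elsewhere.
- The *message* $v^u$ equals $\xi_u$ in the register of each outgoing edge, equals $\frac23z^*$ in the terminal block if $u=o$, and is zero elsewhere.

On this group we use $\frac14\|y^u\|^2+W_u$, where the *gate* is
$$W_u=-\langle v^u,\,y^u-\bar y^u\rangle\;\chi\!\left(\frac{y^u-\bar y^u}{40}\right). \tag{6}$$

On every other register we use $Q_\Pi$. If the register has an edge that is active at time $t$, with pulse gradient $g$, then $\Pi$ projects each complex coordinate onto $\mathbb Rg$. Otherwise $\Pi=0$. These projections do not depend on the labels. On the terminal block we use $Q_0$, unless $t=t(o)$.

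Finally, $F_\tau$ is $\Phi(z)$ plus one quarter of the squared norm of the registers.

Put $E_t=F_t-\frac14\|y\|^2$. Each group contributes a bounded amount, so $|E_t|\le\Gamma$ for a deterministic $\Gamma=O(r)$, which we take to be at least 1.

**The clock** Set
$$\lambda=\frac1{8\tau},\qquad \Delta=\sqrt{72\Gamma/\lambda},\qquad s^*=4\Delta/\lambda.$$
Let $s_0,s_1,\dots$ be the iterates of Algorithm 1 on $\frac\lambda2(s-s^*)^2$. For $t<\tau$ let $\omega_t(s)=\chi((s-s_t)/\Delta)$, and let $\omega_\tau(s)=\chi(\min\{s-s_\tau,0\}/\Delta)$. The objective, before normalization, is
$$f(s,y)=\frac\lambda2(s-s^*)^2+\frac14\|y\|^2+\sum_{t=0}^\tau\omega_t(s)E_t(y). \tag{7}$$

## C. Proofs for Section 3

*Proof of Theorem 2.* Take either schedule from Lemma 8, and take $\Phi$ from the corresponding case of Lemma 9.

The first schedule has $r=O(1)$ and $\tau=O(H^2)$. The second has $r=O(\log^3H)$ and $\tau=O(H)$. For both,
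$$\tau\le CL,\qquad \Gamma\tau^2\le CL^2,\qquad \Gamma\tau^3\le CL^3,\qquad \mathrm{peb}(G)\,m/64\ge B_0.$$
The assumptions on $d$ ensure that $d'\ge d/4$, $T\le\exp(m/32)$, and $2\exp(-m/32)\le0.05$.

*The learner.* Let $f^0$ be $f$ with the gate $W_o$ deleted. By Lemma 7, with probability at least $0.95$ the learner makes the same $T$ queries on $f$ and on $f^0$.

Given the labels, a query to $f^0$ can be answered with one query to $\Phi$ at its terminal block. So with probability at least $0.9$, the bounds of Lemma 9 hold at the terminal blocks of all queries to $f$. By Lemma 6, each query either has $f-f^*\ge1$ and $\|\nabla f\|\ge1$, or has
$$f-f^*\ge\Phi(z)-\Phi(z^*)\quad\text{and}\quad\|\nabla f\|\ge\|\nabla\Phi(z)\|.$$
The bounds of Lemma 9 therefore hold for $f$.

*The filter.* By Lemmas 5 and 6, for $t\ge\tau$,
$$f(x_t)-f^*=\tfrac\lambda2(s_t-s^*)^2\le\tfrac\lambda2(s^*)^2\exp\left(-\frac t{4\tau}\right). \tag{8}$$

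*Normalization.* Replacing $f(x)$ by $f(Ax)/A^2$ preserves curvature and rescales the filter's trajectory. It divides both the gaps and the squared gradient norms by $A^2$. Let
$$M=\tfrac\lambda2(s^*)^2+2\Gamma=O(\Gamma\tau^2),$$
so that $f(0)-f^*\le M$. In case (a), take $A^2=(s^*)^2+1=O(\Gamma\tau^3)$. In case (b), take $A^2=M$.

In case (c), $f$ has curvature in $[-\frac12,1]$ and $f^*=-\frac1{64}$. We first replace $f$ by $\kappa(f-f^*)$, where
$$\kappa(0)=0,\qquad \kappa'(a)=\min\left\{1,\left(1-\tfrac14\ln(a/M)\right)_+\right\}.$$
The new function takes values in $[0,\exp(4)M]$. Along a unit direction its second derivative is $\kappa'f''+\kappa''(f')^2$. This lies in $[-1,1]$, because $-\frac1{4a}\le\kappa''(a)\le0$ and $(f')^2\le2(f-f^*)$.

The oracle of the new function can be simulated from that of $f$, and gaps of at least $\frac1{64}$ remain at least $\frac1{64}$. By (1), the filter stays in the region where $\kappa'=1$, so its trajectory is unchanged. Now take $A^2=\exp(4)M$.

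In each case $A^2\ge\frac\lambda2(s^*)^2$, so (8) gives the claimed convergence.

*Implementation with $Hd$ bits.* The clock value $s_t$ depends only on $t$. By (3), it remains to store $U_{t-H+1},\dots,U_t$ and to update $U_{t+1}=U_t-\nabla_yf(x_t)$. In each register, $U_j$ is a known scalar times a sign vector. In the terminal block it is a known vector with some coordinates negated, by Lemma 9. So each $U_j$ takes at most $d$ bits. $\square$

*Proof of Corollary 3.* The state at the start of episode $i$ is independent of $f_i$, so Theorem 2(b) applies to each episode. For the filter, use $\|\nabla f\|^2\le2(f-f^*)$. For a repeated function, apply Theorem 2(c) with $NT$ queries. $\square$

**Lemma 5.** *Every $F_t$ has curvature in $[-\alpha,1]$. If Algorithm 1 uses the gradient of $F_{\min\{t,\tau\}}$ at time $t$, then it follows the plan. For $t\ge\tau$ it sits at the minimizer $(0,z^*)$ of $F_\tau$.*

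*Proof.* Since $\|v^u\|\le\sqrt2$, the second derivative of the gate along a unit direction has absolute value at most
$$\sqrt2\left(\frac{2\cdot2}{40}+\frac{40\cdot8}{40^2}\right)<\frac12.$$
So $F_t$ has curvature in $[0,1]$ for $t<\tau$. The claim for $F_\tau$ follows from the curvature of $\Phi$.

By induction on $t$, it suffices to check that the gradient at each planned position is the planned gradient. Pulses that share a register have disjoint supports. By (3) and (5), every register position therefore has norm at most $\frac32\cdot280<500$. While an edge is active, no other edge contributes to its register.

In a register outside the gate, the gradient is $\Pi$ applied to the position. It is zero if no edge is active. Otherwise it is $\Pi(X\xi)=g\xi$, because labels are real.

In the gate, the position is $\bar y^u$, so the gradient is $\frac12\bar y^u-v^u$. This gives exactly the planned reads and writes, and the planned step in the terminal block.

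At all other times before $\tau$, the terminal position has norm at most 1 and its gradient is zero. From time $t(o)+H$ on, it equals $(1+bk)\frac23z^*=z^*$. All windows end before $\tau$, so from then on the registers are zero and the gradient of $F_\tau$ vanishes. $\square$

**Lemma 6.** *The function (7) has curvature in $[-\alpha,1]$ and satisfies $f^*=\min F_\tau$. Moreover:*

1. *The supports of the $\omega_t$ are disjoint.*
2. *At time $t$, Algorithm 1 on $f$ has clock $s_t$ and uses the $y$-gradient of $F_{\min\{t,\tau\}}$. Also $0<s^*-s_t\le(1-\lambda)^ts^*$.*
3. *For $s\ge s_\tau$, $f=\frac\lambda2(s-s^*)^2+F_\tau(y)$. For $s<s_\tau$, both $f-f^*$ and $\|\nabla f\|$ are at least 1.*

*Proof.* Let $\delta_t=s^*-s_t$, so that $\delta_{t+1}=(1-\lambda)\delta_t-\lambda b\sum_{D\le t}\delta_{t-D}$. We claim
$$0<(1-2\lambda)\delta_t\le\delta_{t+1}\le(1-\lambda)\delta_t.$$
If this holds before time $t$, then $0<\delta_{t-D}\le\delta_t/(1-2\lambda H)\le\frac43\delta_t$, which gives the claim at time $t$.

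For $t\le\tau$ it follows that $\delta_t\ge\frac34s^*$ and $s_{t+1}-s_t\ge3\Delta$. This proves part 1. Part 2 follows because $\omega_t(s_t)=1$ and $\omega_t'(s_t)=0$, while $\omega_\tau=1$ on $[s_\tau,\infty)$.

For the curvature, at most one term $\omega E$ is present near any point. Direct differentiation gives
$$|\omega''|\le8/\Delta^2,\qquad (\omega')^2\le16(1-\omega)/\Delta^2.$$
The function $E$ has curvature in $[-\alpha-\frac12,\frac12]$. Hence $E(y-2\nabla E(y))\le E(y)-\|\nabla E(y)\|^2$, and so $\|\nabla E\|^2\le2\Gamma$.

Along a line with direction $(a,v)$, with primes on $E$ denoting derivatives in direction $v$,
$$f''=\lambda a^2+\tfrac12\|v\|^2+\omega E''+2\omega'aE'+\omega''a^2E.$$
By Young's inequality, the last two terms have total absolute value at most
$$\tfrac12(1-\omega)\|v\|^2+\frac{(64+8)\Gamma}{\Delta^2}a^2=\tfrac12(1-\omega)\|v\|^2+\lambda a^2.$$
Therefore $-\alpha\|v\|^2\le f''\le2\lambda a^2+\|v\|^2$, as required.

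The formula for $s\ge s_\tau$ is immediate. For $s<s_\tau$ we have $s^*-s\ge\frac34s^*$, so
$$\partial_sf\le-3\Delta+4\Gamma/\Delta\le-1,\qquad f\ge\frac{324\,\Gamma}{\lambda^2}-\Gamma\ge\Gamma+1.$$
Since $\min F_\tau\le\Gamma$, this proves part 3 and the formula for $f^*$. $\square$

## D. Memory and pebbling

A query $(s,y)$ has *candidate* $u$ if $|s-s_{t(u)}|\le\Delta$. Each query has at most one candidate. It *opens* its candidate $u$ if, for every incoming edge $e$, the register of $e$ is within distance 40 of $A_e\xi_{\mathrm{tail}(e)}$. An opening of $u$ *involves* $u$ and its parents.

If a query does not open $u$, then $\omega_{t(u)}W_u$ vanishes on a neighborhood of it. Labels enter $f$ only through the gates. Hence, given $(\Phi,z^*)$, the answer to a query that opens no node can be computed without labels. The answer to an opening can be computed from the labels it involves.

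**Lemma 7.** *Suppose $\mathrm{peb}(G)\ge2$, $B\le\mathrm{peb}(G)\,m/64$, and $T\le\exp(m/32)$. Then a $B$-bit learner opens $o$ within $T$ queries with probability at most $2\exp(-m/32)$.*

*Proof.* Condition on $(\Phi,z^*)$, the seed, and the initial state. For $0\le j<T$ and a fixed state $\mu$, consider the run that starts in state $\mu$ and makes queries $j+1,\dots,T$. Call a query of this run a *guess* if it opens a node with a parent that was not involved in any earlier opening of this run. We first show that for every $h\ge1$,
$$\Pr[\text{the run makes at least }h\text{ guesses}]\le\big(T\exp(-m/8)\big)^h. \tag{9}$$

Mark $h$ query indices, which can be done in at most $T^h$ ways. Simulate the run while exposing labels only as follows.

- At an unmarked query whose candidate has an unexposed parent, answer as if no node were opened, and expose nothing.
- At any other unmarked query, answer correctly, and expose the candidate's label if it is opened.
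- At a marked query, abort unless there is a candidate with an unexposed parent. Expose the parents, and abort unless the candidate is opened. Then expose the candidate and answer correctly.

Given the history of the simulation, the next query is fixed and the unexposed labels are independent and uniform. To survive a marked query, the content $y_e$ of some register must satisfy
$$\|\mathrm{Re}(y_e/A_e)-\xi\|\le40/|A_e|\le\tfrac12$$
for a specified unexposed label $\xi$. By (2), the simulation survives all marked queries with probability at most $\exp(-hm/8)$.

If the first $h$ guesses of the true run occur exactly at the marked indices, then the simulation agrees with the true run through the last of them, and survives. This proves (9).

Take $h=\lceil\mathrm{peb}(G)/2\rceil$, so that $B\le hm/32$. Consider the event that the learner's full run makes no guess and that, for every pair $(j,\mu)$, the corresponding run makes fewer than $h$ guesses. By (9), this event fails with probability at most
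$$T\exp(-m/8)+T2^B\big(T\exp(-m/8)\big)^h\le2\exp(-m/32).$$

Assume it holds. In the full run, let $P_j$ be the set of nodes whose first involvement after query $j$ is as a parent. Then $P_0=\emptyset$. The queries after $j$ form one of the runs above, and each of its guesses accounts for at most two nodes of $P_j$. Thus
$$|P_j|\le2(h-1)<\mathrm{peb}(G).$$

If query $j$ opens nothing, then $P_j=P_{j-1}$. If it opens $u$, then the parents of $u$ lie in $P_{j-1}$, and $P_j\subseteq P_{j-1}\cup\{u\}$. So if query $j$ opened $o$, the sequence $P_0,\dots,P_{j-1},\{o\}$ would be a pebbling with fewer than $\mathrm{peb}(G)$ pebbles. This is impossible. $\square$

**Lemma 8.** *For every $H\ge C$ there are scheduled graphs with the following parameters.*

1. *$k=1$, $\ell=8$, $\max_ut(u)=O(H^2)$, and $\mathrm{peb}(G)\ge cH$.*
2. *$k=O(\log H)$, $\ell=50k$, $\max_ut(u)=O(H)$, and $\mathrm{peb}(G)\ge cH/\log^3H$.*

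*Proof of part 1.* Let $\mathcal D=\{H-1\}$ and $h=\lfloor H/n\rfloor$. Take the pyramid with nodes $(j,i)$ for $0\le j\le i\le h$ and target $(h,h)$. For $j\ge1$, the parents of $(j,i)$ are $(j-1,i-1)$ and $(j-1,i)$.

Set $t(j,i)=j(H+n)+in$. Every edge has $\nu_e\in\{n,2n\}$, and distinct nodes have times at least $n$ apart. This is a schedule of load 8.

We recall the argument of (Cook, 1974) that $\mathrm{peb}(G)\ge h+1$. In any pebbling, consider the first set that meets every path from a source to the target. Some such path missed the previous set, so it meets the present set only in the newly added node. That node is the source of the path, since its parents lay in the previous set.

From each of the other $h$ nodes of the path, go to the parent off the path and continue in a straight line to a source. These $h$ lines are disjoint from each other and from the path. Each must contain a pebble, because together with the rest of the path it leads from a source to the target. $\square$

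*Proof of part 2.* (Paul et al., 1977) prove that for every large $V$ there is a directed acyclic graph with at most $V$ nodes and in-degree at most 2, in which some node needs at least $cV/\log V$ pebbles. Our rules differ from theirs by at most one pebble. Take that node as the target, and delete all other nodes that are not its ancestors.

We use two operations. The first replaces a node by a path of copies, with the incoming edges at the first copy and one of the original outgoing edges at each copy. The second subdivides an edge, treating the new nodes as copies of its tail. Neither decreases the pebbling number, since mapping copies to originals takes pebblings to pebblings.

The first operation makes all out-degrees at most 2 and increases the size by a constant factor. We may therefore assume that all in-degrees and out-degrees are at most 2.

Let $k$ be the largest integer with $4n2^k\le H$, where $n=(320k)^2$, and take $V=2^k=\Theta(H/\log^2H)$. Then $\mathrm{peb}(G)\ge cH/\log^3H$. Let
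$$\mathcal D=\{8n2^a-2n:\ 0\le a<k\},$$
which satisfies condition 1 of Definition 4. Place the nodes in distinct *slots* among $0,\dots,V-1$, in topological order.

For an edge from slot $i$ to slot $j$, let $a=\lfloor\log_2(j-i)\rfloor$. Independently of other edges, draw $J$ uniformly from $\{0,\dots,2^a-1\}$, and put $J'=j-i-J<2^{a+1}$. Route the edge through the slots
$$i+(J\bmod2^h)\quad\text{and}\quad j-(J'\bmod2^h),\qquad 0\le h\le a.$$
In increasing order, consecutive distinct slots of the route differ by a power of two that is at most $2^a$. Subdivide the edge accordingly.

Both residues are uniform on $\{0,\dots,2^h-1\}$. For a fixed slot and a fixed $h$, at most $2\cdot2^h$ edges can reach the slot through each of the two expressions, and each does so with probability at most $2^{-h}$. So the expected number of routes through a slot is at most $4k$. By a Chernoff bound, this number exceeds $24k$ with probability at most $2^{-24k}$. Hence some routing has at most $25k\le n$ nodes in every slot.

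Give the nodes of slot $i$ distinct times in $8ni+[0,n)$. An edge spanning $2^h$ slots has time difference $8n2^h+\delta$ with $|\delta|<n$. It satisfies condition 2 with $\nu_e=2n+\delta-1\in[n,3n]$. An interval of $8n$ integers meets at most two slots, so the load is at most $50k$. All times are below $8nV\le2H$. $\square$

## E. Terminal functions

The next lemma puts standard hard instances in the form that the construction needs. Part (a) follows (Nemirovski, 1994; Guzmán & Nemirovski, 2015), and part (b) follows (Carmon et al., 2020).

**Lemma 9.** *In each case below there is a random function $\Phi$ on $\mathbb R^{d'}$, with a global minimizer $z^*$, such that $\|z^*\|\le1$ and $|\Phi(z)-\frac14\|z\|^2|\le C$. The pair $(\Phi,z^*)$ is obtained from a fixed pair by negating a uniformly random set of coordinates. For any learner with unlimited memory, with probability at least $0.95$ all of its first $T$ queries $z$ obey the stated bound.*

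*(a) If $d'\ge CT^5$: the curvature is in $[0,1]$, and both $\Phi(z)-\Phi(z^*)$ and $\|\nabla\Phi(z)\|$ are at least $c/T^2$.*

*(b) If $d'\ge CT^5$: the curvature is in $[-1,1]$, and $\|\nabla\Phi(z)\|^2\ge c/T$.*

*(c) If $d'\ge C\log(2T)$: the curvature is in $[-\frac12,1]$, $\Phi(z^*)=-\frac1{64}$, and $\Phi(z)\ge0$.*

*Proof.* For (a) and (b), let $\theta_1,\dots,\theta_T$ be independent uniform sign vectors of unit norm, supported on disjoint groups of $\lfloor d'/T\rfloor$ coordinates. Given $\epsilon>0$, define the open sets
$$Z_j=\{z:\ \|z\|>5,\ \text{ or }\ |\langle\theta_i,z\rangle|<\epsilon\text{ for all }i\ge j\}.$$
We will construct functions $\Phi_j$ that depend only on $\theta_1,\dots,\theta_j$, such that $\Phi=\Phi_T$ agrees with $\Phi_j$ on $Z_j$.

Suppose query $j$ is answered using $\Phi_j$, for every $j$. Then query $j$ is independent of $\theta_j,\dots,\theta_T$. By Hoeffding's inequality, every query lies in its set $Z_j$, except with probability
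$$2T^2\exp\left(-\epsilon^2\lfloor d'/T\rfloor/50\right).$$
This is at most $0.05$ when $\epsilon\ge cT^{-3/2}$ and $d'\ge CT^5$. On this event the run coincides with the run on $\Phi$. It therefore suffices to prove the bounds on each $Z_j$.

*Part (a).* Let $\epsilon=1/(6T^{3/2})$ and $\gamma_i=3\epsilon(2T-i)$. Define
$$\varphi_j(y)=\max\Big\{0,\ \tfrac12(\|y\|^2-1),\ \max_{i\le j}\epsilon\big(\gamma_i-\langle\theta_i,y\rangle\big)\Big\},$$
$$\Phi_j(z)=\min_y\left\{\varphi_j(y)+\tfrac12\|y-z\|^2\right\}.$$
As a Moreau envelope, $\Phi$ is convex and 1-smooth. It lies within 1 of $\frac14\|z\|^2$, because $\varphi_T$ lies within 1 of $\frac12\|y\|^2$. The point $z^*=\sum_i\gamma_i\theta_i$ has norm at most 1 and attains the minimum value 0 of both $\varphi_T$ and $\Phi$.

Let $z\in Z_j$, and let $y$ attain the minimum defining $\Phi_j(z)$. Optimality gives
$$z=(1+\mu_0)y-\epsilon\sum_{i=1}^j\mu_i\theta_i,\qquad \mu_i\ge0,\quad\sum_{i=0}^j\mu_i\le1.$$

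If $\|y\|\ge2$, the quadratic piece dominates all $T$ affine pieces, so $\varphi_T(y)=\varphi_j(y)\ge\frac12(\|y\|+1)$.

If $\|y\|<2$, then $\|z\|\le5$. Hence $|\langle\theta_j,y\rangle|\le2\epsilon$, and $|\langle\theta_i,y\rangle|\le\epsilon$ for $i>j$. Piece $j$ then dominates all later pieces, so
$$\varphi_T(y)=\varphi_j(y)\ge\epsilon(\gamma_j-2\epsilon)\ge\epsilon^2T=\frac1{36T^2}.$$

Since $\varphi_T\ge\varphi_j$, in both cases $y$ also attains the minimum defining $\Phi(z)$. So $\Phi(z)=\Phi_j(z)\ge\frac1{36T^2}$. Finally, $\nabla\Phi(z)=z-y$ is a subgradient of $\varphi_T$ at $y$, which gives
$$\|\nabla\Phi(z)\|\ge\frac{\varphi_T(y)}{\|y\|+1}\ge\frac1{108T^2}.$$

*Part (b).* Let $\sigma$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac14]$ and to 1 on $[\frac12,\infty)$. Let $\phi(a)=\pi+2\arctan a$. Write $y_i=\langle\theta_i,y\rangle$ and $y_0=1$. For $R\ge\sqrt T$, define
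$$K_j(y)=\left(1-\sigma\Big(\frac{\|y\|}{4R}\Big)\right)\sum_{i=1}^j\sigma(y_{i-1})\phi(y_i).$$
The sum is $O(T)$, its gradient is $O(\sqrt T)$, and its Hessian in the basis $(\theta_i)$ is tridiagonal with bounded entries. The cutoff has first and second derivatives $O(1/R)$ and $O(1/R^2)$. So for an absolute $C_0\ge1$, independent of $R$,
$$|K_j|\le C_0T,\qquad \|\nabla K_j\|\le C_0\sqrt T,\qquad \|\nabla^2K_j\|\le C_0.$$

Set $R=(C_0+1)\sqrt T$, $\delta=1/(C_0+1)$, and $\epsilon=1/(8R)$. Define
$$h_j(y)=\tfrac12\|y\|^2-K_j(y),\qquad \Phi_j(z)=\frac\delta{4R^2}h_j(2Rz)+(1-2\delta)Q_0(z).$$
The first term has curvature in $[-1,1]$ and equals $\frac\delta2\|z\|^2$ outside the unit ball. The second vanishes for $\|z\|\le500$. This gives the curvature bound and the bounded distance from $\frac14\|z\|^2$. On $Z_j$, either the cutoff or all summands with $i>j$ vanish, so $\Phi=\Phi_j$.

Put $y=2Rz$. If $\|y\|>R$, the radial derivative of $h_T$ is at least 1 and that of $Q_0$ is nonnegative. In particular, all minimizers of $\Phi$ have norm at most $\frac12$. We fix one for the all-positive signs, and obtain $z^*$ by negating coordinates.

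If $\|y\|\le R$ and $z\in Z_j$, then $y_T<\frac12$. Let $i$ be the first index with $y_i<\frac12$. Then
$$\langle\nabla h_T(y),\theta_i\rangle\le y_i-\phi'(y_i)\le-\tfrac12.$$
In both cases $\|\nabla\Phi(z)\|\ge\delta/(4R)$.

*Part (c).* Let $z^*$ be a uniform sign vector of unit norm, and set
$$\Phi(z)=Q_0(z)-\tfrac1{64}\chi\big(2(z-z^*)\big).$$
The second term has curvature in $[-\frac12,\frac12]$ and is supported where $Q_0$ vanishes. Run the learner on $Q_0$. By (2), some query comes within distance $\frac12$ of $z^*$ with probability at most $T\exp(-d'/8)\le0.05$. Otherwise the run on $\Phi$ is identical, and $\Phi=Q_0\ge0$ at every query. $\square$

## F. Future work

**Gradient noise** Our filters follow an exact trajectory, and we do not claim that it survives minibatch noise. It remains open whether persistent noise lets a learner compete with long filters using less memory.

**Particular filters** Momentum has a long impulse response but needs only one extra vector, while a single distant weight can force $\Omega(Hd)$ bits. It would be useful to characterize the memory needed to compete with a given filter, perhaps through the Hankel singular values of its transfer function.

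**Polynomial factors** We have not optimized the powers of $L$ in Theorem 2, or the dimension required in cases (a) and (b). We also do not know whether the full $\Omega(Hd)$ bound holds on a time scale of $O(H)$ steps.
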